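\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{\bf Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}

\begin{document}

\title[The cyclic approximation criterion]{A short proof of Weber's cyclic
approximation criterion, with one case corrected}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X(u)=\sum_{y\le k\le x}a_k(g_k\cos L_ku+g_k'\sin L_ku)$ be an almost
periodic Gaussian polynomial, and let $X^\perp$ be obtained by rounding each
$L_k$ down to a multiple of $1/N_k$, where $(N_k)$ is a non-decreasing
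unbounded sequence of positive integers. Weber's approximation criterion
compares the suprema of $X$ and $X^\perp$ on $[1,U]$. We give a one-page proof
of it, in the stronger form
\[
\P\Big\{\sup_{[1,U]}X\le\Theta-h\Big\}\le
\P\Big\{\sup_{[1,U]}X^\perp\le\Theta\Big\}+2e^{-h^2/(576\Delta^2)},\qquad h>0,
\]
in which a logarithmic factor has been removed. Here $\Delta$ is Weber's
parameter, except when $y<U$ and $[y,U]$ contains no $N_k$. In that case we show
that the criterion is false as printed, and true once a factor $y$ in $\Delta$
is replaced by $U$. The proof uses Jensen's inequality, Slepian's lemma and the
reflection principle. We also give a short, separate treatment of the periodic
case.
\end{abstract}

\maketitle

\section{Introduction-Results}

This note concerns upper bounds for $\P\{\sup_{t\in T}X(t)\le\Theta\}$, where
$X$ is a periodic or almost periodic Gaussian polynomial and $T$ is an interval.
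Weber \cite{W} estimates this probability for periodic polynomials, and his main
theorem is a criterion for passing from real frequencies to rational ones. Our
aim is a simpler proof of that criterion. The result is Theorem \ref{main}, and
its proof, in Section \ref{s3}, does not depend on the other sections.

In what follows $g,g_k,g_k'$ $(k\ge1)$ are independent $\mathcal N(0,1)$
variables with distribution function $\Phi$, the coefficients $a_k$ are real,
and $1\le y\le x$. We shall need Slepian's classical lemma.

\begin{lemma}[\cite{S}; see {\cite[\S3.3]{LT}}]\label{slepian}
Let $V,V'$ be continuous centered Gaussian processes on a compact interval.
Suppose that $\E V(u)V(v)\le\E V'(u)V'(v)$ for all $u,v$, with equality when
$u=v$. Then $\P\{\sup V\le\theta\}\le\P\{\sup V'\le\theta\}$ for every real
$\theta$.
\end{lemma}

This follows from the usual statement for vectors by taking an increasing
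sequence of finite sets with dense union.

\subsection{The trigonometrical case}
Let the $j_k$ be distinct integers, and put
\[
\widetilde X_{y,x}(t)=\sum_{y\le k\le x}a_k\big(g_k\cos2\pi j_kt
+g_k'\sin2\pi j_kt\big),\qquad A=\sum_{y\le k\le x}a_k^2 .
\]
In \cite[\S3]{W} this process is discretized, the decoupling inequality of
Klein, Landau and Shucker \cite{KLS} is applied, and the decoupling coefficient
is estimated by Riemann sums. Working in continuous time avoids these steps.

\begin{theorem}\label{trig}
Assume $A>0$ and let $q=A/\max_{y\le k\le x}a_k^2$. For $0<\e\le1$ and every
real $H$,
\[
\P\Big\{\sup_{0\le t\le\e}\widetilde X_{y,x}(t)\le H\sqrt A\Big\}
\le\Phi(H)^{q\e}\le e^{-q\e(1-\Phi(H))}.
\]
\end{theorem}

The argument of \cite{W} leads to the last bound with the smaller number
$A/\beta$ in place of $q$, where $\beta=1+(\sum_{y\le k\le x}a_k^4)^{1/2}$. For
$H\ge1$ one has $1-\Phi(H)\ge e^{-H^2/2}/(6H)$, so the choices
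$H^2=2\eta\log A$ and $H^2=2\log(A/V)$ give the bounds of
\cite[Th.\,1.6]{W} in that range, with $\beta$ outside the square
root.\footnote{This is where \cite[Prop.\,3.2]{W} places it. In
\cite[Th.\,1.6]{W} it is printed under the square root, which cannot be right:
in part (2) there, multiply the $a_k$ by $r$ and $V$ by $r^2$, and let
$r\to\infty$.} We also obtain \cite[Cor.\,1.8]{W} with a better exponent.

\begin{corollary}\label{cor}
Let $y=1$, $0<\eta<1$ and $\lambda=\log\log x$. Assume that $A\sim\lambda$ as
$x\to\infty$, and that $B=\sum_{k\ge1}a_k^4<\infty$. Then
\[
\P\Big\{\sup_{0\le t\le1}\widetilde X_{1,x}(t)\le
\sqrt{2\eta\lambda\log\lambda}\Big\}\le\exp\big\{-\lambda^{1-\eta/2+o(1)}\big\}.
\]
\end{corollary}

\subsection{The almost periodic case}
Now let the frequencies $L_k$ be real. Lower tails of the supremum are then
harder to estimate; an important example, with logarithms of primes as
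frequencies, is treated by Harper \cite{H}. Weber's proposal is to round the
frequencies. Fix a non-decreasing unbounded sequence $(N_k)$ of positive
integers, called the test sequence, and let
$\ell(k)=\lfloor N_kL_k\rfloor/N_k$. Thus
\begin{equation}\label{round}
|L_k-\ell(k)|\le1/N_k .
\end{equation}
The two processes to be compared are
\begin{align*}
X(u)&=\sum_{y\le k\le x}a_k\big(g_k\cos L_ku+g_k'\sin L_ku\big),\\
X^\perp(u)&=\sum_{y\le k\le x}a_k\big(g_k\cos\ell(k)u+g_k'\sin\ell(k)u\big).
\end{align*}
Given $U\ge1$, let $K=\#\{k:N_k\le U\}$, and put
\[
S_j=\Big(\sum_{j\le k\le x}\frac1{N_k^2}\Big)^{1/2}
\Big(\sum_{j\le k\le x}a_k^2\Big)^{1/2},
\]
\[
\Delta_1=yS_y+\sum_{y\le k\le x,\ k<K}|a_k|+\sup_{j:\,y\le N_j\le U}N_jS_j,
\qquad \Delta_2=US_y .
\]
Write $M(F)=\sup_{1\le u\le U}F(u)$, and let $\kappa$ be the number of blocks
$[N_{j-1},N_j[$ contained in $[1,U]$. The criterion \cite[Th.\,1.9]{W} asserts
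that if $N_k\ge k$ for all $k$, and $0<h<\Theta$, then
\begin{equation}\label{weber}
\P\{M(X)\le\Theta-h\}\le\P\{M(X^\perp)\le\Theta\}
+2\exp\Big\{-\frac{Ch^2}{\Delta^2\log\kappa}\Big\}.
\end{equation}
Here $C>0$ is absolute, $\Delta=\Delta_1$ if $y\le U$, and $\Delta=\Delta_2$ if
$U\le y$. The formula presupposes $\kappa\ge2$.

\subsection{The approximation criterion}
We prove the following.

\begin{theorem}[Approximation criterion]\label{main}
For all $1\le y\le x$, $U\ge1$, $h>0$ and real $\Theta$, the inequality
\begin{equation}\label{ours}
\P\{M(X)\le\Theta-h\}\le\P\{M(X^\perp)\le\Theta\}
+2\exp\Big\{-\frac{h^2}{576\,\Delta^2}\Big\}
\end{equation}
holds with $\Delta=\Delta_2$. If $[y,U]$ contains a term of the test sequence,
it also holds with $\Delta=\Delta_1$.
\end{theorem}

The factor $\log\kappa$ and the assumption $N_k\ge k$ have disappeared. In
particular \eqref{weber} holds with $C=(\log2)/576$, unless $y<U$ and $[y,U]$
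contains no $N_k$. In that remaining case Weber's parameter reduces to $yS_y$,
whereas Theorem \ref{main} has $US_y$. A correction is unavoidable there.

\begin{proposition}\label{false}
There is no absolute constant $C>0$ for which \eqref{weber}, with
$\Delta=\Delta_1$, holds whenever $N_k\ge k$ for all $k$, $\kappa\ge2$, $y<U$
and $[y,U]$ contains no $N_k$.
\end{proposition}

\noindent{\bf Discussion.}
The exception matters only for test sequences with large jumps. Suppose that
$N_1\le U$ and $N_{k+1}\le cN_k$ for all $k$, as for $N_k=2^k$. In the
exceptional case $U<N_{K+1}\le cN_K<cy$, so $\Delta_2\le c\Delta_1$, and
\eqref{weber} holds with $C$ depending only on $c$.

The proof in \cite[\S4]{W} starts from a termwise bound for $|X-X^\perp|$, which
we keep. It then cuts the time interval into blocks, estimates an expected
supremum on each block in three cases, joins the blocks by an Orlicz maximal
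inequality, and returns to tail probabilities through the exponential
integrability of Gaussian semi-norms. We replace all this by one observation:
the termwise bound at $u=U$ is valid on the whole interval, and it is a weighted
sum of copies of $|g|$, so Jensen's inequality controls its tail.

This already gives the criterion when $U\le y$ or $U$ is a term of the test
sequence (Remark \ref{easy}). For other $U$ there is a last interval $]N_K,U]$,
which the blocks of \cite{W} do not cover, and on which $|X-X^\perp|$ can be too
large (\S\ref{s42}). To reach these $U$ we compare covariances instead of paths
for the terms $k>K$. Adding independent Gaussian terms so that a comparison
theorem applies is a standard device, see \cite[\S3.3]{LT} and Vitale \cite{V};
the term we add is the process with triangular covariance studied by Slepian
\cite{S0}. For related stability results see Chatterjee \cite{C}, on expected
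maxima, and Beliaev and Maffucci \cite{BM}, on couplings of fields with nearby
spectral measures.

\medskip
\noindent{\it Notation.} Empty sums and suprema are $0$. In Sections \ref{s2}
and \ref{s3} all sums over $k$ are restricted to $y\le k\le x$. We assume that
some $a_k$ in this range is non-zero, since otherwise $X=X^\perp=0$.

\section{Proofs of Theorem \ref{trig} and Corollary \ref{cor}}\label{s2}

Theorem \ref{trig} combines Bessel's inequality with a known continuous form of
the Brascamp--Lieb inequality; see Barthe \cite{B}, Li and Huang
\cite[Th.\,2.1]{LH}, and, for vectors, Chen, Dafnis and Paouris \cite{CDP}. We
prove the case needed by the heat flow method of \cite{CLL,BCCT}.

\begin{proof}[Proof of Theorem \ref{trig}]
Write $\widetilde X_{y,x}(t)=\sqrt A\,\langle v_t,G\rangle$, where
$G=(g_k,g_k')_k$ and $v_t=A^{-1/2}(a_k\cos2\pi j_kt,\,a_k\sin2\pi j_kt)_k$ is a
unit vector. For real $\varphi\in L^2[0,\e]$, Bessel's inequality gives
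\begin{equation}\label{bessel}
q\,\Big|\int_0^\e\varphi(t)v_t\dd t\Big|^2\le
\sum_k\Big|\int_0^\e\varphi(t)e^{2\pi ij_kt}\dd t\Big|^2\le
\int_0^\e\varphi(t)^2\dd t .
\end{equation}
Let $0<\delta<1$, and let $f$ be smooth, non-increasing, equal to $1$ on
$]-\infty,H]$ and to $\delta$ on $[H+\delta,\infty[$. For $0\le s\le1$ put
\[
w(s,z)=\log\E f(z+\sqrt{1-s}\,g),\qquad
F(s,\xi)=\exp\Big\{q\int_0^\e w(s,\langle v_t,\xi\rangle)\dd t\Big\}.
\]
These functions and their derivatives are bounded, and
$w_s+\frac12w_{zz}=-\frac12w_z^2$. With $w_z$ evaluated at
$(s,\langle v_t,\xi\rangle)$, we get from \eqref{bessel}
\[
\Big(\partial_s+\frac12\nabla_\xi^2\Big)F=\frac{qF}2
\Big(q\,\Big|\int_0^\e w_zv_t\dd t\Big|^2-\int_0^\e w_z^2\dd t\Big)\le0 .
\]
Hence $\E F(s,\sqrt s\,G)$ is non-increasing in $s$, and
$\E F(1,G)\le(\E f(g))^{q\e}$. Now $F$ is positive, and $F(1,G)=1$ on the event
considered. Let $\delta\to0$.
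\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $\tau=\lambda^{-\eta/2}$, and write $\widetilde X_{1,x}=X'+X''$, where $X'$
collects the terms with $a_k^2\le\tau$. The variance of $X''$ is at most
$B/\tau=o(\lambda)$, so $X'$ has variance $A'\sim\lambda$. Define $H$ by
$H\sqrt{A'}=\sqrt{2\eta\lambda\log\lambda}+\sqrt\lambda$; then
$1-\Phi(H)=\lambda^{-\eta+o(1)}$. The first point $t^*$ at which $X'$ attains
its maximum on $[0,1]$ is independent of $X''$. By Theorem \ref{trig}, the
probability to be estimated is at most
\[
\P\{X'(t^*)\le H\sqrt{A'}\}+\P\{X''(t^*)<-\sqrt\lambda\}
\le e^{-(1-\Phi(H))A'/\tau}+e^{-\lambda\tau/(2B)} .
\]
Both terms are $\exp\{-\lambda^{1-\eta/2+o(1)}\}$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{s3}

\subsection{An intermediate result}
\begin{proposition}\label{cut}
For any integer $m\ge0$, let
\[
b_k=|a_k|\min\Big(2,\frac U{N_k}\Big),\qquad
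\sigma=\Big(\sum_{k>m}a_k^2\frac U{N_k}\Big)^{1/2},\qquad
D=\sigma+\sum_{k\le m}b_k .
\]
Then for $h>0$ and real $\Theta$,
\[
\P\{M(X)\le\Theta-h\}\le\P\{M(X^\perp)\le\Theta\}+2e^{-h^2/(64D^2)} .
\]
\end{proposition}

\begin{proof}
Let $W,W'$ be standard Brownian motions, independent of each other and of
$g,g_k,g_k'$. The process $Z(u)=W(u/U)+W'(1-u/U)$ has covariance $1-|u-v|/U$ on
$[1,U]$. Let $Y$ be obtained from $X$ by replacing $L_k$ with $\ell(k)$ for
$k\le m$ only. By \eqref{round}, for $t=|u-v|$,
\[
\E Y(u)Y(v)-\E X^\perp(u)X^\perp(v)
=\sum_{k>m}a_k^2\big(\cos L_kt-\cos\ell(k)t\big)\le\frac{\sigma^2t}U ,
\]
with equality at $t=0$. So Lemma \ref{slepian} applies to $V=Y+\sigma Z$ and
$V'=X^\perp+\sigma g$.

On $[1,U]$, replacing $L_k$ with $\ell(k)$ changes a sine or cosine by at most
$\min(2,U/N_k)$. Thus $M(V)\le M(X)+R$, where
\[
R=\sum_{k\le m}b_k\big(|g_k|+|g_k'|\big)
+\sigma\Big(\max_{[0,1]}W+\max_{[0,1]}W'\Big).
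\]
Consequently
\begin{align*}
\P\{M(X)\le\Theta-h\}
&\le\P\{M(V)\le\Theta-h/2\}+\P\{R>h/2\}\\
&\le\P\{M(X^\perp)+\sigma g\le\Theta-h/2\}+\P\{R>h/2\}\\
&\le\P\{M(X^\perp)\le\Theta\}+\P\{\sigma g<-h/2\}+\P\{R>h/2\}.
\end{align*}
As $\sigma\le D$, the middle term is at most $\frac12e^{-h^2/(8D^2)}$. By the
reflection principle $\max_{[0,1]}W$ has the law of $|g|$. Hence $R/(2D)$ is a
convex combination of variables with that law, and Jensen's inequality gives
\[
\E e^{R^2/(16D^2)}\le\E e^{g^2/4}=\sqrt2 .
\]
The last term is therefore at most $\sqrt2\,e^{-h^2/(64D^2)}$, and
$\frac12+\sqrt2<2$.
\end{proof}

\subsection{Choice of $m$}
Take $m\ge x$. Then $\sigma=0$, and $D\le U\sum_k|a_k|/N_k\le\Delta_2$ by the
Cauchy--Schwarz inequality. This proves the first assertion.

If $[y,U]$ contains a term of the test sequence, then $y\le N_K\le U$. Take
$m=K$. Since $U/N_k<1$ for $k>K$,
\[
D\le2\sum_{k<K}|a_k|+3\Big(\sum_{k\ge K}a_k^2\Big)^{1/2}
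\le2\sum_{k<K}|a_k|+3N_KS_K\le3\Delta_1 .
\]
For the middle inequality, note that the first factor of $S_K$ is at least
$1/N_K$ if $K\le x$, while the sum over $k\ge K$ is empty if $K>x$. As
$64\cdot9=576$, Theorem \ref{main} is proved.\qed

\begin{remark}\label{easy}
For $m\ge x$ we have $V=V'=X^\perp$, so neither Slepian's lemma nor Brownian
motion is used. If $y\le N_K$, this choice gives
\[
D\le2\sum_{k<K}|a_k|+US_K\le\max(2,U/N_K)\,\Delta_1 .
\]
It is therefore sufficient when $U=N_K$, and for every $U$ when $N_k=2^k$.
\end{remark}

\section{Test sequences with a large jump}\label{s4}

In both examples below $a_k\equiv1$, the $L_k$ are positive, increasing and
unbounded, $N_k\ge k$ for all $k$, and $N_k=k$ for $k\le3$. Moreover $K=3$ and
$\kappa=2$. We write $\zeta_k=g_k-ig_k'$.

\subsection{Proof of Proposition \ref{false}}
For an integer $n\ge6$, take $y=4$, $x=5$, $U=n-1$, and $N_k=(k-3)n$ for
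$k\ge4$. Let $L_4=1-n^{-2}$, and $L_k=k/5$ for $k\ne4$. Then $[y,U]$ contains no
$N_k$, and $\Delta_1=4S_4=O(1/n)$. Since $\ell(4)=1-1/n$ and $\ell(5)=1$,
\[
X(u)=\operatorname{Re}\big[e^{iu}(e^{-iu/n^2}\zeta_4+\zeta_5)\big],\qquad
X^\perp(u)=\operatorname{Re}\big[e^{iu}(e^{-iu/n}\zeta_4+\zeta_5)\big].
\]
On an interval of length $2\pi$ the factor $e^{iu}$ makes a full turn, while the
expressions in parentheses vary by $O(|\zeta_4|/n)$. So, as $n\to\infty$,
\[
M(X)\to Q:=|\zeta_4+\zeta_5|,\qquad
M(X^\perp)\to Q^\perp:=\max_{0\le t\le1}|e^{-it}\zeta_4+\zeta_5| .
\]
We have $Q\le Q^\perp$, with strict inequality on the event
$0<\arg(\zeta_4/\zeta_5)<1$, which has positive probability. Hence there are
rationals $0<h<\Theta$ such that $\P\{Q<\Theta<Q^\perp\}>0$ and, the law of $Q$
being continuous and $h$ small,
\[
\P\{Q<\Theta-h\}>\P\{Q^\perp\le\Theta\}.
\]
But \eqref{weber} and Fatou's lemma would give the opposite inequality as
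$n\to\infty$, because the error term tends to $0$.\qed

\subsection{The last interval}\label{s42}
Even for $y=1$, Theorem \ref{main} cannot be obtained for all $U$ by bounding
$|X-X^\perp|$. Let $U=x$ be a large integer, $N_k=x+k$ for $k\ge4$, and
$L_k=k+1/(4x)$. Then $\Delta_1=O(\sqrt x)$, $\ell(k)=k$ for $k\le x$, and
\[
X(u)-X^\perp(u)=\operatorname{Re}\Big[(e^{iu/(4x)}-1)
\sum_{k=1}^x\zeta_ke^{iku}\Big].
\]
Consider the $x$ points of $(2\pi/x)\Z$ in $]x-2\pi,x]$. By orthogonality of the
discrete Fourier basis, the values of $X-X^\perp$ at these points are
independent centered Gaussian variables, with variances of order $x$. Thus, for
an absolute $c>0$,
\[
\P\big\{M(|X-X^\perp|)\ge c\sqrt{x\log x}\big\}\to1 .
\]
The estimate $\E M(|X-X^\perp|)\le C\Delta_1\sqrt{\log\kappa}$ of
\cite[Th.\,4.1]{W} therefore fails in this example. The criterion itself holds
here, by Theorem \ref{main}.

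\end{document}
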